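# Learning the Optimal Lost-Sales Inventory Policy with Unknown Random Lead Times and Split Deliveries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning in a lost-sales inventory system whose demand and supply laws are both unknown. Each order follows a random delivery schedule that ends within $L$ periods and takes at most $S$ values. Orders may overtake one another, arrive in pieces, or be lost, and every piece has a random yield with an arbitrary law. Regret over $T$ periods is measured against the unrestricted optimal policy. With observed demand, we show that the minimax regret is $\tilde\Theta(\min\{T,\sqrt{ST}+L\})$ for $S\ge3$ and $L\ge1$. With only sales observed, we obtain $\tilde O(\sqrt{ST}+L+\min\{\sqrt{LT},T^{2/3}\})$, which is again optimal when $S\ge\min\{L,T^{1/3}\}$. In particular, regret $\tilde O(\sqrt{LT})$ is attainable from sales data for every law of independent lead times bounded by $L$. The algorithm plans with estimated laws and writes a small fraction of its stock off its books. By convexity, the write-offs cancel the effect of estimation error on future holding costs.

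**Impact Statement.** Suppliers often deliver late, partially and out of sequence, whereas regret guarantees for inventory control usually assume a known, constant lead time. This work shows when such supply can be learned while operating, and at what cost.

## I. Introduction

In the lost-sales inventory problem, a firm orders stock, pays to hold what it does not sell, and loses any demand that it cannot meet. When orders take time to arrive, the state includes all outstanding orders, and the optimal policy has no simple form [1]. A firm that must learn the system has a further difficulty: it usually sees sales rather than demand.

Most regret bounds for this problem compare the learner with a heuristic. Against the best base-stock policy, the $O(T^{2/3})$ bound of [2] was improved to $O(\sqrt T)$ in [3], with a constant exponential in the lead time $L$, and then to $\tilde O(L\sqrt T)$ in [4]. Capped base-stock policies are treated in [5]. The closest work is that of Chen, Jiang, Zhang and Zhou [6], who allow the delivered quantity to be random. They prove regret $\tilde O(L+\sqrt T)$ against the best constant-order policy. This becomes a guarantee against the optimal policy when $L=\Omega(\log T)$.

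In all of these works, an order arrives in one piece after a known, constant time. Models in which deliveries are spread randomly over time are used to train ordering policies from historical data [7], [8]. To our knowledge, it has remained open whether an online learner can compete with the optimal policy in such a model, even when each order arrives whole after an independent random lead time.

The main obstacle is that a misplaced unit of stock can incur holding costs for order $L$ periods. A standard simulation argument therefore multiplies the estimation error by $L$. We avoid this with an elementary inequality. If $\psi$ is convex and $\psi(0)=0$, then $\psi(rx)\le r\psi(x)$ for $r\in[0,1]$. Hence an outcome whose probability was underestimated by a factor $r$ is paid for by keeping only a fraction $r$ of its stock on the books. The remaining stock forms a queue, which the learner drains by ordering slightly less. The size of this queue does not depend on $L$.

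Our contributions are the following.

**1.** With observed demand, we prove regret $\tilde O(\sqrt{ST}+L)$ against the optimal policy, where $S$ bounds the number of delivery schedules. The schedules themselves are unknown, and the demand and yield laws are nonparametric.

**2.** With censored demand, we prove regret $\tilde O(\sqrt{ST}+L+\min\{\sqrt{LT},T^{2/3}\})$. This gives $\sqrt T$ regret for unknown random lead times with order crossing. For proportional random yield, it also covers the short lead times that the optimal-policy guarantee of [6] leaves out.

**3.** We prove a lower bound of $\Omega(\min\{T,\sqrt{ST}\}+L)$. Up to logarithms, it matches the first bound, and it matches the second when $S\ge\min\{L,T^{1/3}\}$. It also shows that unrestricted schedule laws force linear regret, even for $L=1$.

The results are statistical. The algorithm solves a dynamic program whose dimension grows with $L$, as does the known-law problem, and we do not claim polynomial running time. Further related work is in Appendix A.

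## II. Problem Statement

At the start of period $t\in\{1,\dots,T\}$, the learner orders $q_t\ge0$. The order has a *schedule* $\Delta_t=(\Delta_t(0),\dots,\Delta_t(L))$, a nonnegative vector with sum at most one. Its $j$-th *lot* has size $q_t\Delta_t(j)$ and arrives in period $t+j$. A fraction $\zeta_{t,j}\in[0,1]$ of that lot is defective. After the arrivals, demand $D_t\in[0,1]$ occurs. The system starts empty and evolves as

$$
A_t=\sum_{j=0}^{L}q_{t-j}\Delta_{t-j}(j)(1-\zeta_{t-j,j}),\qquad I_t=W_{t-1}+A_t,
$$

$$
y_t=\min\{I_t,D_t\},\qquad W_t=I_t-y_t .
$$

The schedules are i.i.d. with a law $g$ supported on at most $S$ vectors. The defect fractions and demands are i.i.d. with distribution functions $G$ and $F$. All these variables are independent, and $g$, $G$ and $F$ are unknown.

The learner sees each arriving lot, its defective part, and the order it belongs to. With *observed demand* it also sees $D_t$. With *censored demand* it sees only the sales $y_t$.

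For constants $h,p>0$, the profit in period $t$ is $py_t-hW_t$. Maximizing profit is equivalent to minimizing the usual cost $hW_t+p(D_t-y_t)$. Let $\mathrm{OPT}$ be the supremum of the expected total profit over all policies that know the laws and see all past demands, lot fractions and defects. The regret is

$$
\mathcal R=\mathrm{OPT}-\mathbb E\sum_{t=1}^T(py_t-hW_t).
$$

**Example 1.** If $\Delta_t$ is a random coordinate vector, each order arrives whole after an independent lead time, and $S\le L+1$. If $\Delta_t(L)=1$ always, we obtain the proportional random yield model of [6], with $S=1$. A supplier who ships half an order at once and the rest at a random later date has $S\le L$.

We require that stock can be sold and that orders have some chance of bringing a substantial lot.

**Assumption 1.** For a known $c\in(0,1/2]$,

$$
\mathbb E D_t\ge c\qquad\text{and}\qquad\mathbb P\Big(\max_j\Delta_t(j)(1-\zeta_{t,j})\ge c\Big)\ge c .
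$$

The second condition is automatic when orders arrive whole and without defects.

The learner knows $h,p,c,S,L$ and $T\ge3$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $h,p,c$. Never ordering has regret at most $pT$, so in the upper bounds we assume $S,L\le T$. Put

$$
\iota=6\log T,\qquad k=\Big\lceil\frac{p}{hc^2}\Big\rceil+1,\qquad Q=\frac kc,\qquad m=\mathbb E\sum_j\Delta_t(j)(1-\zeta_{t,j}).
$$

The next lemma, proved in Appendix B, shows that large orders are not needed.

**Lemma 1.** We have
$$
\mathrm{OPT}\le p(L+k)+\sup\,\mathbb E\sum_{t=1}^T(pm\,q_t-hW_t),
$$
where the supremum is over policies with all orders in $[0,Q]$.

**Remark 1.** We may assume that lot fractions, and the defects of nonzero lot fractions, are observed even when $q_t=0$. Indeed, the learner can add $T^{-2}$ to every order, at total cost at most $h$. This only raises the stock, so the sales of the system without the additions can be computed from the observed sales.

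## III. Regret Analysis with Random Supply

The algorithm has parameters $K\ge S$ and $H$, where $H=0$ or $H\ge L+\iota$. It uses sufficiently large constants $C_0,C_1,C_2$ that depend only on $h,p,c$.

After a warm-up, time is divided into deterministic blocks. A block that starts after period $\tau$ has length $\ell\le\tau$, and we set

$$
\varepsilon=\iota\sqrt{K/\tau},\qquad\theta=C_1\varepsilon,\qquad B=\lceil C_2(L+\theta\ell+\iota)\rceil .
$$

The block is *active* if $B<\ell$. In an active block we have $\theta<1/2$, and $n:=\tau-L$ satisfies $n\ge\max\{\tau/2,\,4\iota/c\}$. The following estimates are computed at its start.

**Schedules.** A *prefix* is an initial segment of a schedule. For a nonempty prefix $v$, let $\langle v\rangle$ be its last entry and $v^-$ the prefix without that entry. Let $n_v$ count the schedules among the first $n$ that begin with $v$.

Call $v$ *seen* if $n_v>0$, and then put $\hat P(v)=n_v/n_{v^-}$. A seen prefix is *marked* if it has length one or $\hat P(v)<1$. Set $r(v)=0$ for unseen prefixes and $r(v)=1$ for seen unmarked ones. For marked prefixes, set

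$$
r(v)=(1-\beta(v))^+,\qquad\beta(v)=3\sqrt{\frac{\iota(1-\hat P(v))}{n_v}}+\frac{\iota}{n_v}.
$$

**Demand and defects.** Let $\tilde D=\lceil TD\rceil/T$, with distribution function $\tilde F\le F$. For $u\in[0,1)$, the indicator $\mathbf 1\{\tilde D_t\le u\}$ is available whenever $I_t>\lfloor Tu\rfloor/T$. With observed demand it is available in every period. Let $N(u)$ count these periods so far, and let $\hat F(u)$ be the average of the indicators, or zero if there are none. Define

$$
\rho(u)=\sqrt{\frac{\iota}{\max\{N(u),1\}}},\qquad\overline F(u)=\Big(\sqrt{\hat F(u)}+\rho(u)\Big)^2,
$$

$$
\underline F(u)=\max_{u'\le u}\Big[\Big(\sqrt{\hat F(u')}-\rho(u')\Big)^+\Big]^2 .
$$

Let $r_F(u)=\min\{1,\underline F(u)/\overline F(u)\}$ if $\rho(u)\le\varepsilon$, and $r_F(u)=1$ otherwise. For $u\ge1$, put $\underline F(u)=r_F(u)=1$.

Define $\tilde\zeta,\tilde G,\overline G,\underline G$ in the same way, using the first nonzero lot of each of the first $n$ schedules that has one. Let $r_G=\min\{1,\underline G/\overline G\}$ on all of $[0,1)$.

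**Planning.** A *model* $(P',r',G',F')$ is the following $\ell$-period control problem. The state consists of a stock $w$, together with a prefix and a weight for each outstanding order. Each period has three stages.

1. A new order enters with the empty prefix and a chosen weight $q\in[0,Q]$. In the last $B$ periods, $q=0$.
2. Independently, each order moves from its prefix $v^-$ to an extension $v$ with probability $P'(v)$. Its weight is multiplied by $r'(v)$. It then delivers its new weight times $\langle v\rangle(1-\zeta)$, with $\zeta\sim G'$. Completed orders and orders of weight zero leave the state.
3. The stock becomes $w'=(w+\text{deliveries}-D)^+$, with $D\sim F'$. The cost is $hw'-p\hat m q$.

The *planning model* is $(\hat P,r^2,\underline G,\underline F)$. The number $\hat m$ is the expected total delivery of an order of weight one in the planning model.

The algorithm keeps a state of this form, called the *ledger*, and applies the planned policy to it.

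> **Algorithm 1: Plan and Write Off**
>
> *Warm-up.* If $H=0$, idle for one period. Otherwise, for $\lceil C_0H\rceil$ periods, independently order $Q$ with probability $c/(4Q)$. Then idle for $\lceil C_0^2H\rceil$ periods.
>
> *Blocks.* Order nothing in an inactive block. In an active block, solve the planning model, open an empty ledger, and do the following in each period $t$.
>
> 1. Let $q_t$ be the smallest optimal order at the ledger state. Enter it with weight $q_t$, and physically order $(1-\theta)q_t$.
> 2. For each ledger order, observe its new prefix $v$ and multiply its weight by $r(v)^3$. With $x$ the new weight and $\zeta$ the lot's defect fraction, book the amount $x\langle v\rangle\int_0^1r_G(u)\mathbf 1\{\tilde\zeta\le u\}\,du$.
> 3. Set $J_t=\min\{w_{t-1}+\text{booked amounts},\ I_t/(1-\theta)\}$.
> 4. If $W_t=0$, set $w_t=0$. Otherwise $D_t=y_t$ is known, and we set $w_t=\int_0^{J_t}r_F(u)\mathbf 1\{\tilde D_t\le u\}\,du$.

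Write-offs affect only the ledger. No physical stock is discarded.

The only estimation error not absorbed by write-offs comes from stock levels that have rarely been observed. We measure it by

$$
\mathcal P=\mathbb E\sum_t\int_0^{\min\{J_t,1\}}\rho(u)\,\mathbf 1\{\rho(u)>\varepsilon\}\,du .
$$

Here $t$ ranges over active blocks, and $\rho$ and $\varepsilon$ belong to the block containing $t$.

**Theorem 1.** If Algorithm 1 uses $n_{\rm bl}$ blocks, then
$$
\mathcal R=O\Big(\iota H+\iota^2\sqrt{KT}+(L+\iota)(n_{\rm bl}+1)+(L+1)\mathcal P\Big).
$$

The proof is in Appendix C. It remains to control $\mathcal P$ under each type of feedback.

**Theorem 2 (Observed Demand).** With $K=S$, $H=0$ and block lengths $\ell=\min\{\tau,T-\tau\}$,
$$
\mathcal R=O\big(\sqrt{ST}\log^2T+L\log T\big).
$$

*Proof.* Here $N(u)=\tau$, so $\rho\le\varepsilon$ and $\mathcal P=0$. There are $O(\log T)$ blocks. ∎

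**Theorem 3 (Censored Demand).** Let $K=S+\min\{L,T^{1/3}\}$ and $H=\lceil\sqrt{KT}+L+\iota\rceil$. Use block lengths $\min\{H,T-\tau\}$ if $L\le T^{1/3}$, and $\min\{\tau,T-\tau\}$ otherwise. Then
$$
\mathcal R=O\Big(\big(\sqrt{ST}+\min\{\sqrt{LT},T^{2/3}\}\big)\log^2T+L\log T\Big).
$$
In particular, $\mathcal R=O(\sqrt{(S+L)T}\log^2T)$.

*Proof outline.* The warm-up supplies $H$ uncensored samples. If $L>T^{1/3}$, these already give $\rho\le\varepsilon$. Otherwise, a visit to level $u$ is charged at most $H/N(u)$ and produces a new sample at that level, so the charges form a harmonic sum. Appendix D gives the details. ∎

## IV. Beyond Bounded Lead Times

A light tail can replace the bound on the lead time.

**Theorem 4.** Suppose that each order arrives in one lot after an independent lead time $X$ with an unknown law. Suppose also that $\mathbb P(X>j)\le2e^{-j/\nu}$ for all $j$ and a known $\nu\ge1$. Under Assumption 1 and censored demand, regret $O(\sqrt{\nu T}\log^{5/2}T)$ is attainable.

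*Proof.* Let $L=\lceil3\nu\log T\rceil$, and consider the truncated system in which orders with $X>L$ are lost. It has $S\le L+2$ and satisfies Assumption 1 with $c/2$. The probability that any of the $T$ orders is affected is at most $2T^{-2}$.

Run the algorithm of Theorem 3 for the truncated system, and stop ordering if a late lot appears. Its orders are at most $Q$, so its expected profits in the two systems differ by $O(1)$.

Any policy for the original system can be run in the truncated one by simulating the late lots. Its holding cost does not rise, and its expected sales fall by at most $2/T$. Thus the original optimum exceeds the truncated optimum by $O(1)$, and Theorem 3 applies. ∎

## V. Lower Bound

**Theorem 5.** Fix $h,p>0$. Let $S\ge3$ and $L\ge1$, and let $T\ge2L$ exceed a constant depending on $h,p$. For every learner, even with observed demand, some instance satisfying Assumption 1 has
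$$
\mathcal R=\Omega\big(\min\{T,\sqrt{ST}\}+L\big).
$$

*Proof outline.* Orders occasionally stall, and a tiny first lot reveals which of about $S/2$ types of stall has occurred. Each type has its own probability that the balance arrives in the next period. The learner must decide, for each type, whether to count on that balance. The term $L$ arises because the first $L$ orders are placed before any of them can be seen. Appendix E gives the details. ∎

For $L>T/2$, the theorem applied with $\lfloor T/2\rfloor$ in place of $L$ gives $\Omega(T)$.

## VI. Conclusion

The optimal lost-sales policy can be learned at rate $\sqrt T$ under unknown random lead times, split deliveries and random yield. Up to logarithms, the minimax regret is $\min\{T,\sqrt{ST}+L\}$ with observed demand. The same rate holds with censored demand when $S\ge\min\{L,T^{1/3}\}$.

Two questions remain. We do not know whether the extra term in Theorem 3 is necessary for smaller $S$. Also, our lower bound uses split deliveries, so a better dependence on $S$ may be possible when every order arrives whole.

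## Appendix A: Other Related Works

### A. Inventory Control

For known laws, [9] proves convexity of base-stock costs under random lead times without order crossing. When orders can cross, [10] shows in a backlogging model that adaptive policies can be far better than base-stock policies. This motivates our unrestricted benchmark. Recent learning results under censoring include [11], on nonstationary demand, and [12], which plans with deliberately biased estimates.

### B. Techniques

Convexity of the lost-sales value function is classical [1]. Simulating an auxiliary system from sales data appears in [3] and [6]. Optimism through a stochastically dominating estimate is used in [13].

Lemma 3(a) is related to the weak transport inequalities of [14], [15], and Lemma 3(b) rests on a form of Steffensen's inequality. Lemma 6 is a Kingman-type bound [16]. Its variance calculation, which sums the delayed mass over starting times, adapts the one in [17] for composite delays in bandits.

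## Appendix B: Proof of Lemma 1

Take a policy with finite expected profit, and regard its orders as functions of the past exogenous variables. Cancel its last $L+k$ orders. This raises no stock level and loses at most $L+k$ sales. The remaining orders have finite means, by Assumption 1 and the finiteness of the expected holding cost.

Now replace $q_i$ by $q_i'=\min\{q_i,Q\}$, and let $x_i=q_i-q_i'$. Primes denote the new system. Total sales fall by at most $\sum_ix_i$. The difference $\delta_t=W_t-W_t'$ is nonnegative. Whenever $I_t'\ge1$, both systems sell $D_t$, so
$$
\delta_t=\delta_{t-1}+A_t-A_t'.
$$

Suppose that $x_i>0$ and that order $i$ has a lot with usable fraction at least $c$. Let $a_i\le T-k$ be the arrival time of the first such lot. This lot has size at least $cQ=k$ in the new system, so $I_t'\ge1$ for $a_i\le t<a_i+k$. Applying the recursion from the earliest relevant $a_i$ gives
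$$
\delta_t\ge\sum_{i:\,a_i\le t<a_i+k}c\,x_i .
$$

Order $i$ has such a lot with probability at least $c$, independently of $x_i$. The expected saving in holding cost is therefore at least $hkc^2\sum_i\mathbb Ex_i\ge p\sum_i\mathbb Ex_i$. Hence capping does not reduce expected profit.

Finally, sales are at most arrivals, whose expected total is at most $m\sum_t\mathbb Eq_t'$. ∎

## Appendix C: Lemmas Used in the Proofs

Let $g(v)$ be the probability that a schedule begins with $v$, and let $P(v)=g(v)/g(v^-)$. Let $R(v)$ be the product of $r$ over the nonempty prefixes of $v$, including $v$ itself.

Consider the following Bernoulli sequences:

- for each grid point, the available demand indicators;
- for each grid point, the sampled defect indicators;
- for each prefix $v$ and extension $v'$ of positive probability, the indicators of $v'$ among the schedules that begin with $v$.

Each sequence is i.i.d. For demand, this holds because $I_t$ is determined before $D_t$. There are $O(T^3)$ sequences. By the Chernoff bound, with probability $1-O(T^{-2})$, every sequence and every $N\le T$ satisfy

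$$
N\,\mathrm{kl}(\hat\pi,\pi)\le\iota, \tag{1}
$$

where $\pi$ is the mean and $\hat\pi$ is the average of the first $N$ terms. Relative entropy dominates squared Hellinger distance, so (1) implies

$$
\big|\sqrt{\hat\pi}-\sqrt\pi\big|\le\sqrt{\iota/N},\qquad\big|\sqrt{1-\hat\pi}-\sqrt{1-\pi}\big|\le\sqrt{\iota/N}. \tag{2}
$$

Call the history before a block *good* if its data satisfy (1) and the system is empty. In Lemmas 2, 4, 5 and 7, we fix an active block, condition on a good history, and number the block's periods from $1$. By (2),
$$
\underline F\le\tilde F\le\overline F,\qquad\underline G\le\tilde G\le\overline G\qquad\text{on }[0,1).
$$
Write $\hat U_t$ for the optimal cost-to-go of the planning model, and $\varnothing$ for the empty state.

**Lemma 2.** In every model, for fixed prefixes, the optimal cost-to-go is convex, Lipschitz and nondecreasing in the stock and weights. Moreover, with $M=L+k+(L+1)Q$:

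(a) the ledger always satisfies $J_t\le M$;

(b) if all weights are at most $Q$, the slope of $w\mapsto hw+\hat U_t(w,\cdot)$ on $[0,M]$ is at most some $\Lambda=O(L+1)$.

*Proof.* For fixed exogenous variables, each future stock level is a maximum of affine functions of the initial stock, weights and orders, with coefficients in $[0,1]$. The adapted order processes form a convex set. Minimizing the expected cost over this set gives the first claim.

(a) Suppose that $w\ge L+k$. Then the model has no shortage in the next $L+k$ periods, so every lot of a new order adds to the stock for at least $k$ periods. These periods lie in the block because $B\ge L+k$. With later orders held fixed, an order $q$ thus adds at least $(hk-p)\hat mq\ge0$ to the expected cost. The smallest optimal order is therefore zero.

At the most recent positive order, the ledger stock was below $L+k$, and the ledger orders could deliver at most $(L+1)Q$ in total. This proves (a).

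(b) Start with stock $2M$ and weights at most $Q$, so that at most $3M$ units are in stock or due. Follow the optimal order process of the empty state, but skip its orders until $L$ periods have passed and the subsequent demand totals $3M$.

The model's mean demand is at least $c$. By Wald's identity, the pause has expected length at most $L+(3M+1)/c$. After the pause, the stock is no larger than in the system started empty. Hence
$$
\hat U_t(2M,\cdot)-\hat U_t(\varnothing)\le(3Mh+pQ)\big(L+(3M+1)/c\big)=O(M^2).
$$
By convexity and monotonicity, the slope of $\hat U_t$ on $[0,M]$ is at most this difference divided by $M$. ∎

**Lemma 3 (Write-offs).**

(a) Let $\psi_a$ be finitely many convex nondecreasing functions on $[0,\infty)$ with a common value at $0$. Let $P_1,P_2$ be laws on the index $a$, and let $r_a\in[0,1]$ satisfy $r_aP_1(a)\le P_2(a)$. Then for $x\ge0$,
$$
\sum_aP_1(a)\psi_a(r_ax)\le\sum_aP_2(a)\psi_a(x).
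$$

(b) Let $\psi$ be convex and nondecreasing on $[0,\infty)$, with right derivative $\psi'$. Let $Y_1,Y_2\ge0$ have distribution functions $F_1,F_2$. For measurable $r:[0,J]\to[0,1]$, put $X=\int_0^Jr(u)\mathbf 1\{Y_1\le u\}\,du$. Then
$$
\mathbb E\psi(X)-\mathbb E\psi\big((J-Y_2)^+\big)\le\int_0^J\big(r(u)F_1(u)-F_2(u)\big)\psi'(J-u)\,du .
$$

*Proof.* (a) Subtract the common value at zero. Then $\psi_a\ge0$ and $\psi_a(r_ax)\le r_a\psi_a(x)$.

(b) Let $X(u)=\int_u^Jr(s)\mathbf 1\{Y_1\le s\}\,ds$, so that $X(u)\le J-u$. Then
$$
\psi(X)-\psi(0)=\int_0^J\psi'(X(u))\,r(u)\mathbf 1\{Y_1\le u\}\,du\le\int_0^J\psi'(J-u)\,r(u)\mathbf 1\{Y_1\le u\}\,du .
$$
Take expectations and subtract the identity
$$
\mathbb E\psi\big((J-Y_2)^+\big)-\psi(0)=\int_0^JF_2(u)\psi'(J-u)\,du .\qquad\blacksquare
$$

The amounts written off are controlled by three functions with values in $[0,1]$:
$$
e_g(\Delta)=1-R(\Delta)^3,\qquad e_F(D)=\int_0^1\big(\mathbf 1\{D\le u\}-r_F(u)\mathbf 1\{\tilde D\le u\}\big)\,du,
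$$
and $e_G(\zeta)$, defined in the same way as $e_F$.

**Lemma 4.**

(a) If $v^-$ is seen, then $r(v)P(v)\le\hat P(v)$, where $\hat P(v)=0$ for unseen $v$.

(b) For seen $v$, $R(v)^2$ is at most the product of $r^*=\min\{1,P/\hat P\}$ over the nonempty prefixes of $v$.

(c) Under the true laws, $\|e_g\|_2+\|e_F\|_2+\|e_G\|_2=O(\varepsilon)$. The constant does not depend on $C_1$ or $C_2$.

(d) $0\le m-\hat m=O(\varepsilon)$.

*Proof.* (a) The claim is immediate for unseen or unmarked $v$. For marked $v$, write $\hat\pi=\hat P(v)$. Inequality (2) with $N=n_{v^-}$ gives
$$
|P(v)-\hat\pi|\le2\sqrt{\iota\min\{\hat\pi,1-\hat\pi\}/N}+\iota/N\le\beta(v)\hat\pi .
$$
This yields both $r(v)P(v)\le\hat P(v)$ and $r(v)\le r^*(v)$.

(b) Divide the path to $v$ into runs. Each run consists of a marked prefix $v_1$, followed by unmarked prefixes up to some $v_2$. Since $n_{v_2}=n_{v_1}$, inequality (1) gives
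$$
g(v_2)/g(v_1)\ge e^{-\iota/n_{v_1}}\ge r(v_1).
$$
The left side is the product of $r^*$ over the unmarked part of the run. So the product of $r^*$ over the whole run is at least $r(v_1)^2$.

(c) Schedules with $g(\Delta)<4\iota/n$ have total probability at most $4\iota S/n$. For any other schedule, (2) gives $n_v\ge ng(v)/4$ for each of its prefixes. Along such a schedule,
$$
\sum_v(1-\hat P(v))\le\log(n/n_\Delta)\le\iota .
$$
Let $b(\Delta)$ be the sum of $\iota/n_v$ over its marked prefixes. By Cauchy–Schwarz,
$$
e_g(\Delta)\le\min\{1,\,9\sqrt{\iota b(\Delta)}+3b(\Delta)\}\le12\sqrt{\iota b(\Delta)} .
$$

The tree of seen prefixes has at most $S$ leaves, and so at most $2S$ marked prefixes. Each contributes at most $4\iota/n$ to the sum of $g(\Delta)b(\Delta)$ over these schedules. Hence $\mathbb Ee_g^2=O(\iota^2S/n)=O(\varepsilon^2)$.

Where $\rho(u)\le\varepsilon$, we have
$$
(1-r_F)\sqrt{\tilde F}\le2\big(\sqrt{\overline F}-\sqrt{\underline F}\big)\le4\rho .
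$$
Elsewhere $r_F=1$. Rounding contributes at most $1/T$, so Minkowski's inequality gives $\|e_F\|_2\le4\varepsilon+1/T$.

A schedule is nonzero with probability at least $c$. By (2) and $n\ge4\iota/c$, there are at least $cn/4$ defect samples. The same calculation then gives $\|e_G\|_2=O(\varepsilon)$.

(d) Summing over nonempty prefixes,
$$
m=\sum_vg(v)\langle v\rangle\int_0^1G,\qquad\hat m=\sum_v\frac{n_v}{n}R(v)^2\langle v\rangle\int_0^1\underline G .
$$
Parts (a) and (b) give $g(v)R(v)^3\le(n_v/n)R(v)^2\le g(v)$. Also $r_G\tilde G\le\underline G\le G$. Therefore
$$
m-\mathbb Ee_g-\mathbb Ee_G\le\hat m\le m.\qquad\blacksquare
$$

Let $V$ be the maximum of $\mathbb E\sum_{t\le\ell}(pmq_t-hW_t)$ in the true system started empty, with orders in $[0,Q]$ and no orders in the last $B$ periods. Let $\mathcal P_{\rm bl}$ be the block's conditional contribution to $\mathcal P$.

**Lemma 5.** The ledger satisfies
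$$
\mathbb E\sum_{t\le\ell}(p\hat mq_t-hw_t)\ge V-O(\varepsilon\ell)-4\Lambda\mathcal P_{\rm bl}.
$$

*Proof.* We compare the true optimum with the plan, and then the plan with the ledger.

*The plan is optimistic.* Let $U^*$ and $U'$ be the optimal costs-to-go of the models $(P,1,G,F)$ and $(\hat P,r^*,\underline G,\underline F)$. We show by backward induction that $U'_t\le U^*_t$ at states whose prefixes are seen.

Fix the order, and consider the one-period expectation of $hw'+U^*_{t+1}$. Replacing $F,G$ by $\underline F,\underline G$ makes demand and defects stochastically larger, which cannot increase this expectation.

Next replace $(P,1)$ by $(\hat P,r^*)$ for one outstanding order at a time. With the other transitions fixed, the expectation is convex and nondecreasing in that order's new weight. At weight zero it does not depend on the new prefix. Since $r^*\hat P\le P$, Lemma 3(a) applies to each replacement. This completes the induction.

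By Lemma 4(b), the planning model delivers pathwise no more than the model with factors $r^*$. Hence $\hat U_1(\varnothing)\le U_1'(\varnothing)\le U_1^*(\varnothing)$. With Lemma 4(d),
$$
-\hat U_1(\varnothing)\ge V-pQ\ell(m-\hat m)\ge V-O(\varepsilon\ell). \tag{3}
$$

*The ledger follows the plan.* Condition on everything before $D_t$, and let $\psi(w)=hw+\hat U_{t+1}(w,\cdot)$. Resetting $w_t$ to zero in Step 4 can only lower $\psi$.

Where $\rho\le\varepsilon$, we have $r_F\tilde F\le\underline F$. Elsewhere on $[0,1)$, inequality (2) gives $\tilde F-\underline F\le4\rho$. By Lemmas 2 and 3(b), with $D'\sim\underline F$,
$$
\mathbb E\psi(w_t)\le\mathbb E\psi\big((J_t-D')^+\big)+4\Lambda\int_0^{\min\{J_t,1\}}\rho\,\mathbf 1\{\rho>\varepsilon\}\,du .
$$

The first term on the right is nondecreasing in $J_t$, so we may remove the cap of Step 3 from that term. Now average it over the period's defects and prefixes, and make two further sets of replacements.

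- Lemma 3(b), with $J=1$ and $r_G\tilde G\le\underline G$, replaces each booked usable fraction by $1-\zeta'$ with $\zeta'\sim\underline G$.
- Lemma 3(a), with $rP\le\hat P$, replaces $(P,r^3)$ by $(\hat P,r^2)$ for one order at a time.

No replacement decreases the expectation, and together they produce the planning transition. Since $q_t$ is optimal in the planning model, the resulting expectation equals $\hat U_t+p\hat mq_t$ at the current ledger state. Summing over $t$ gives
$$
\mathbb E\sum_t(hw_t-p\hat mq_t)\le\hat U_1(\varnothing)+4\Lambda\mathcal P_{\rm bl}.
$$
Combine this with (3). ∎

The next lemma bounds a queue whose inputs arrive after arbitrary delays.

**Lemma 6.** Let $e_i=(e_i(j))_{j\ge0}$ be i.i.d. nonnegative sequences, and write $|e_i|=\sum_je_i(j)$. Let $\theta>0$, and suppose that $\mathbb E|e_i|\le\theta c/4$ and $\mathbb E|e_i|^2\le\sigma^2$. The $e_i$ may depend on the demands. Define $z_0=0$ and
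$$
a_t=\sum_{i=1}^te_i(t-i),\qquad z_t=(z_{t-1}+a_t-\theta D_t)^+ .
$$
Then
$$
\mathbb Ez_t\le(1+\log_2t)\,\frac{2\sigma^2+\theta^2}{\theta c}.
$$

*Proof.* Let $X_s$ and $Y_s$ be the total input and demand in the $s$ periods ending at $t$, with no input before period $1$. Then
$$
z_t=\max_{0\le s\le t}(X_s-\theta Y_s)\le\sum_{s\in\{1,2,4,\dots\},\ s\le t}(X_{2s}-\theta Y_s)^+ .
$$

Write $X_s=\sum_i\xi_i$, where $\xi_i$ is the part of $e_i$ that falls in the window. The $\xi_i$ are independent, and each delay $j$ falls in the window for at most $s$ values of $i$. Thus
$$
\mathbb EX_s\le s\theta c/4,\qquad\mathrm{Var}\,X_s\le\sum_i\mathbb E\big[\xi_i|e_i|\big]\le s\sigma^2 .
$$

So $X_{2s}-\theta Y_s$ has mean at most $-s\theta c/2$ and variance at most $4s\sigma^2+2s\theta^2$. The inequality $(x-a)^+\le x^2/(4a)$, valid for $a>0$, bounds its expected positive part by $(2\sigma^2+\theta^2)/(\theta c)$. ∎

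**Lemma 7.** In the block, $\mathbb EW_t\le(1-\theta)\mathbb Ew_t+O(\theta\iota)$. The system is empty at the end of the block with probability at least $1-2e^{-\iota}$.

*Proof.* With $\Delta_i(j)=0$ for $j>L$, put
$$
e_i(j)=Q\Delta_i(j)\big(e_g(\Delta_i)+e_G(\zeta_{i,j})\big)+\mathbf 1\{j=1\}\,e_F(D_i).
$$
These sequences are i.i.d., and $|e_i|\le2Q+1$. By Lemma 4(c), $|e_i|$ has root mean square at most $\theta c/4$ when $C_1$ is large enough. Define $a_t$ and $z_t$ as in Lemma 6. We claim that
$$
W_t\le(1-\theta)w_t+z_t+e_F(D_t), \tag{4}
$$
where all terms are zero at $t=0$.

The usable lot $q_i\Delta_i(j)(1-\zeta_{i,j})$ exceeds its booked amount by at most the first term of $e_i(j)$. So (4) at time $t-1$ gives
$$
I_t\le(1-\theta)J_t+z_{t-1}+a_t .
$$
This also holds trivially when the cap in Step 3 binds. Splitting $D_t$ into $(1-\theta)D_t$ and $\theta D_t$ gives
$$
W_t\le(1-\theta)(J_t-D_t)^++z_t .
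$$
If $W_t>0$, then $(J_t-D_t)^+\le w_t+e_F(D_t)$. If $W_t=0$, then (4) is trivial. This proves (4), and Lemma 6 gives the first claim.

All lots arrive by period $\ell-B+L$. By (4) and Lemma 2(a), the stock is then at most $M+1+\sum_{i\le\ell}|e_i|$. By the Chernoff bound, this is $O(L+\theta\ell+\iota)$ with probability at least $1-e^{-\iota}$. For large $C_2$, the demand in the remaining $B-L$ periods exceeds this amount with probability at least $1-e^{-\iota}$. ∎

**Lemma 8 (Warm-up).** Let $H\ge L+\iota$. During the warm-up, $\mathbb EW_t=O(\iota)$. If the warm-up ends by period $T$, then with probability at least $1-2e^{-\iota}$ it ends with an empty system and contains at least $H$ periods with $I_t>1$.

*Proof.* The stock is at most what it would be if the random orders continued and had no defects. Lemma 6 with $\theta=1$ and $e_i(j)=q_i\Delta_i(j)$ gives the first claim.

In each ordering period, independently with probability at least $c^2/(4Q)$, an order is placed that brings a usable lot of size at least $k\ge2$. For large $C_0$, Chernoff bounds show that each of the following fails with probability at most $e^{-\iota}$:

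- there are at least $H$ such lots;
- the warm-up demand after the last possible arrival exceeds $Q\lceil C_0H\rceil$, which empties the system.

Each such lot raises $(\text{stock}-1)^+$ by at least one. This quantity falls only in periods with $I_t>1$, and then by at most one. It starts and ends at zero, so there are at least $H$ such periods. ∎

**Proof of Theorem 1.** Consider a policy in the supremum of Lemma 1. In each block, remove the stock and orders inherited from earlier periods, together with the orders of the last $B$ periods. This only lowers the block's stock. The inherited information is independent of the block's new orders and demands, so it acts only as randomization.

An active block therefore contributes at most $V+pQB$ to the supremum. An inactive block contributes at most $pQB$, and the warm-up contributes $O(H+1)$.

Now consider the learner in an active block with a good history. Its sales equal its arrivals minus its final stock, and its expected arrivals are $m(1-\theta)\mathbb E\sum_tq_t$. By Lemmas 4(d), 5 and 7, and since $V\le pQ\ell$, its expected profit is at least
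$$
(1-\theta)\,\mathbb E\sum_t(p\hat mq_t-hw_t)-O(\theta\iota\ell+1)\ \ge\ V-4\Lambda\mathcal P_{\rm bl}-O(\theta\iota\ell+1).
$$
In an inactive block with a good history, its profit is zero. In the warm-up, its expected profit is at least $-O(\iota H)$, by Lemma 8.

By (1) and Lemmas 7 and 8, all histories are good with probability $1-O(T^{-2})$. Orders never exceed $Q$, so bad histories contribute $O(1)$ to the regret.

Finally, $\ell\le\tau$ implies that $\sum_{\rm blocks}\ell/\sqrt\tau\le2\sqrt{2T}$. Hence
$$
\sum_{\rm blocks}\theta\ell=O(\iota\sqrt{KT}). \tag{5}
$$
Summing over the blocks proves the theorem. ∎

## Appendix D: Censored Demand

**Proof of Theorem 3.** By Lemma 8, with probability at least $1-2T^{-6}$, we have $N(u)\ge H$ for every $u<1$ in every block. Since $\rho\le\sqrt\iota$, the complementary event contributes $O(1)$ to $(L+1)\mathcal P$. We work on the first event.

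Suppose that $L>T^{1/3}$. Then $K^3\ge T$, so
$$
\rho^2\le\iota/\sqrt{KT}\le\iota K/T\le\varepsilon^2 .
$$
The integrand in $\mathcal P$ vanishes, and there are $O(\log T)$ blocks. Theorem 1 gives the result.

Now suppose that $L\le T^{1/3}$. Then $L+1\le K$, and
$$
(L+1)\rho(u)\mathbf 1\{\rho(u)>\varepsilon\}\le\frac{K\rho(u)^2}{\varepsilon}=\frac{\sqrt{K\tau}}{N(u)}\le\frac{H}{N(u)}\le1 .
$$

Split the integral in $\mathcal P$ at $I_t$. Since $I_t\ge(1-\theta)J_t$, the part with $u\ge I_t$ has length at most $\theta$. By (5), these parts contribute $O(\iota\sqrt{KT})$ in total.

For the remaining parts, fix $u$ and consider the $i$-th period after the warm-up with $I_t>u$. Blocks have length at most $H$, and the warm-up supplied $H$ samples. So the count used in that period satisfies $N(u)\ge i$. These parts therefore contribute at most $H(1+\log T)$.

There are at most $T/H+1$ blocks, so $(L+\iota)(n_{\rm bl}+1)=O(\iota\sqrt{KT})$. Theorem 1 completes the proof. ∎

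## Appendix E: Proof of the Lower Bound

Throughout, $D_t=1$ and there are no defects. We use the cost $hW_t+p(1-y_t)$, which gives the same regret. All instances below satisfy Assumption 1.

### A. The Term $L$

Consider two deterministic schedules whose only nonzero entry is $\Delta(L)$, equal to $1$ in the first and $1/2$ in the second. The optimal cost is $pL$ in both.

The total $X$ of the first $L$ orders has the same law in both instances. In periods $L+1,\dots,2L$, the learner pays at least $h(X-L)^+$ in the first instance and at least $p(L-X/2)^+$ in the second. These amounts sum to at least $\min\{h,p/2\}L$. So one instance has regret $\Omega(L)$.

### B. The Term $\sqrt{ST}$

**An auxiliary system.** Put
$$
\delta=\frac{h}{32(h+p)},\qquad d=\min\big\{\lfloor(S-1)/2\rfloor,\ \lfloor\delta T\rfloor\big\}\ge1 .
$$
An order arrives at once with probability $1-\delta$. Otherwise it stalls and displays a uniform label $x\in\{1,\dots,d\}$. It then arrives in the next period with probability $\pi_x$, and is otherwise lost.

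For $b\in[0,p]$, define
$$
\lambda=\delta(p+b),\qquad\alpha=(1-\delta)(h-\lambda)-\delta p\in[h/2,h],
$$
$$
\pi^-=\frac b\alpha,\qquad\pi^+=1-\delta-\frac{(1+\delta)b}{p}.
$$

Fix $\gamma\in(0,1/4]$. The difference $\pi^+-\pi^-$ equals $1-\delta$ at $b=0$ and is negative at $b=p$. Choose $b$ so that it equals $\gamma$. Considering separately $b\ge p/4$ and $b<p/4$ gives
$$
\min\{1/4,\ p/(4h)\}\le\pi^-<\pi^+\le1-\delta .
$$
Hence $\mathrm{kl}(\pi^-,\pi^+)=O(\gamma^2)$. Our instances are the $2^d$ choices of $\pi_x\in\{\pi^-,\pi^+\}$.

**The cost of a decision.** Let $w$ be the stock, $a$ the size of the stalled order (zero if there is none), and $\pi$ its arrival probability. Put
$$
\Phi(w,a)=-\lambda w+ba,\qquad f(I)=(h-\lambda)(I-1)^++p(1-I)^+ .
$$
For an order $q$, let $\Gamma$ be the expected cost, plus the expected change in $\Phi$, minus $\lambda$. With $\xi\sim\mathrm{Bernoulli}(\pi)$,
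$$
\Gamma=(1-\delta)\mathbb Ef(w+q+\xi a)+\delta\,\mathbb Ef(w+\xi a)+\delta bq+\lambda w-ba-\lambda .
$$
Write $u=w+q-1$. Since $f(I)\ge p(1-I)$, with equality for $I\le1$,
$$
\Gamma\ge\Gamma_0(u):=(1-\delta)\mathbb Ef(1+u+\xi a)+\delta bu-\delta p\pi a-ba .
$$
Equality holds when $w+a\le1$.

The function $\Gamma_0$ is decreasing for $u<-a$, affine on $[-a,0]$, and has slope at least $h/2$ for $u>0$. Its values at the two breakpoints are
$$
\Gamma_0(0)=a\alpha(\pi-\pi^-),\qquad\Gamma_0(-a)=ap(\pi^+-\pi).
$$

Consider the policy that chooses $u=0$ when $\pi=\pi^-$ and $u=-a$ when $\pi=\pi^+$. It preserves $w+a\le1$, has orders in $[0,1]$, and has $\Gamma=0$ in every period. Its expected total cost is at most $\lambda T+\lambda$.

For an arbitrary learner, let $s$ be the projection of $-u/a$ onto $[0,1]$, with $s=0$ if $a=0$. Let $\kappa=\min\{h/2,p\}$. Then
$$
\Gamma\ge\kappa\gamma a\big(s\,\mathbf 1\{\pi=\pi^-\}+(1-s)\mathbf 1\{\pi=\pi^+\}\big)+\tfrac h2(q-1)^+ . \tag{6}
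$$

Let $Z_x^-$ and $Z_x^+$ be the sums of $\min\{a,1\}s$ and $\min\{a,1\}(1-s)$ over the periods in which the stalled order has label $x$. The expected final value of $\Phi$ is at most
$$
\delta b\,\mathbb Eq_T\le\delta p+\tfrac h2\mathbb E(q_T-1)^+ .
$$
Summing (6) therefore gives
$$
\mathcal R\ge\kappa\gamma\sum_x\mathbb EZ_x^{\sigma_x}-O(1), \tag{7}
$$
where $\sigma_x\in\{-,+\}$ is the sign chosen for $\pi_x$.

**Testing the signs.** If the learner's expected cost exceeds $4\delta pT$ on some instance, its regret is $\Omega(T)$, because $\lambda\le2\delta p$. Otherwise, on every instance, its lost sales give $\mathbb E\sum_tq_t\ge7T/8$, and its holding cost gives $\mathbb E\sum_t(q_t-1)^+\le T/7$. Hence, for every $x$,
$$
\mathbb E(Z_x^-+Z_x^+)=\frac\delta d\,\mathbb E\sum_{t<T}\min\{q_t,1\}\ge\frac{\bar n}2,\qquad\bar n:=\frac{\delta T}{d}\ge1 .
$$

We now use Assouad's method. Compare two instances that differ only at $x$. Let $N_x$ be the number of orders with label $x$, so that $Z_x^+\le N_x$. The sequence of stalls and labels has the same law in both instances. Conditional on that sequence, Pinsker's inequality bounds the total variation distance between the histories by $O(\gamma\sqrt{N_x})$. Since $\mathbb EN_x^{3/2}\le2\bar n^{3/2}$,
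$$
\mathbb E_-Z_x^-+\mathbb E_+Z_x^+\ge\bar n/2-O(\gamma\bar n^{3/2}).
$$

Take $\gamma=c_1/\sqrt{\bar n}$ with a small constant $c_1$, so that the right side is at least $\bar n/4$. Averaging (7) over all signs shows that some instance has regret $\Omega(\gamma d\bar n)-O(1)=\Omega(\sqrt{dT})$.

**Realizing the labels.** Encode label $x$ by a first lot of fraction $\eta_x=xT^{-3}$. That is, use the $2d+1\le S$ schedules
$$
(1,0),\qquad(\eta_x,1-\eta_x),\qquad(\eta_x,0),
$$
padded with zeros and given the corresponding probabilities.

A learner for this instance can be simulated in the auxiliary system, and the comparison policy above can be run in this instance. For the same orders, the total costs in the two systems differ by at most $2T^{-2}(p+hT)\sum_tq_t$.

If the learner has regret above $pT$ on one of these instances, we are done. Otherwise its holding cost implies $\mathbb E\sum_tq_t=O(T)$ on each of them. Its regrets in the two systems then differ by $O(1)$.

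Since $\sqrt{dT}=\Omega(\min\{T,\sqrt{ST}\})$, taking the worse of the two constructions proves Theorem 5. ∎
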